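\documentclass[11pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\xx}{{\mathbf x}}
\newcommand{\yy}{{\mathbf y}}
\newcommand{\esp}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\numberwithin{equation}{section}

\begin{document}

\title{Two buses on a circuit: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Herrera and L\'opez on the equilibria of the non-cooperative game between two bus operators on a one-way circuit, in a corrected form. Up to a term that depends only on the rival's speed, each utility is that of a bidder in an all-pay auction, so every deviation can be read off a distribution function. Three of the four cases of the theorem hold as stated. The remaining case lists a family of $\varepsilon$-equilibria that is too large: we determine exactly which members qualify, and only one value of the parameter works for all small $\varepsilon$. We also show that when the initial gap is positive and at most the escape distance, no Nash equilibrium exists, and all $\varepsilon$-equilibria approach one explicit pair of strategies as $\varepsilon\to0$.
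\end{abstract}

\maketitle

\section{Introduction}

In this note, we revisit the model of competition between bus operators introduced by Herrera and L\'opez \cite{HL}. It is a one-way version of the location models of Hotelling \cite{Hot} and Salop \cite{Salop}, motivated by concession transport in Mexico City and by the driving practices described in \cite{Foster}. Two drivers on a circuit choose their speeds for a short period, and each earns in proportion to the stretch of road between her and the bus ahead.

The main result of \cite{HL}, its Theorem 1, solves this game in four cases, according to the initial gap between the buses. Drivers who start together go at full speed, drivers who are too far apart to meet go as slowly as possible, and in the two intermediate cases there are explicit mixed $\varepsilon$-equilibria. The proof in \cite{HL}, the only one we know of, lists best replies, establishes an indifference lemma, computes a series of conditional expectations, and solves for the densities and the atoms.

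We replace these steps with one observation. The road ahead of a driver is the rival's position, minus her own, plus a full lap if she finishes in front. She has no control over the first term, and the other two are the payoff of an all-pay auction. Her expected utility is therefore a multiple of the rival's distribution function minus a linear function, up to a constant. Each case then takes a few lines, and the only integral needed is the area of a triangle.

This computation gives the exact gain from the best deviation, and it shows that \emph{case b) of the theorem is false as printed}. That case allows a certain weight $q_2$ to take any value in an interval, but only the right endpoint gives an $\varepsilon$-equilibrium for all small $\varepsilon$. We prove cases a), c) and d) as stated, and case b) for exactly those $q_2$ and $\varepsilon$ for which it is true. As in the proof in \cite{HL}, utility is measured in units of income per unit of distance. A second theorem, which is not needed for the first, shows in what sense the mixed strategies are unique.

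The ideas we use are standard in the theory of contests. Uniform mixing in all-pay auctions with complete information is analyzed in \cite{HR} and \cite{BKV96}. Caps on bids are studied in \cite{CG}, where a low cap makes both players bid the cap; this is the phenomenon in case a). The closest auction model is that of \cite{PP}, which combines a cap with a preference for one of the bidders, and the role of ties under a cap is examined in \cite{Szech}. Contests whose payoffs are affine in the rival's bid are treated in \cite{BKV12}. The device of discarding a term that depends only on the rival's strategy is classical, see \cite{MV}. Our contribution is to apply these ideas to the bus game, whose strategies are due to \cite{HL}. No result from any of these works is used in the proofs.

Section \ref{Sec:Model} recalls the game. The theorems, and a numerical counterexample to the printed case b), are in Section \ref{Sec:Results}. Section \ref{Sec:Conclu} contains some closing comments, and Appendix \ref{app} the complete proofs.

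\section{The model}\label{Sec:Model}

\subsection{The two player game}
Players $\xx$ and $\yy$ drive in the same direction on a circuit of length $D$, starting at $x_0$ and $y_0$. They simultaneously choose speeds $v_\xx,v_\yy$ in $\Gamma=[v_{min},v_{max}]$ and keep them for a time $T>0$, ending at $x_T=x_0+Tv_\xx$ and $y_T=y_0+Tv_\yy$ modulo $D$. Throughout, we assume that\footnote{If $v_{min}=v_{max}$, each player has a single strategy and there is nothing to prove.}
\begin{equation}\label{assump}
0<v_{min}<v_{max}\qquad\text{and}\qquad Tv_{max}<\frac D2 .
\end{equation}

Write $d_\xx(x,y)\in[0,D)$ for the distance from $x$ to $y$ in the direction of traffic, and $d_\yy(x,y)$ for the distance from $y$ to $x$. The utility of $\xx$ is
$$
u_\xx=\begin{cases}
p\lambda\, d_\xx(x_T,y_T)-cT & \text{if } x_T\neq y_T,\\
p\lambda\, \frac D2-cT & \text{if } x_T=y_T,
\end{cases}
$$
and $u_\yy$ is defined in the same way with $d_\yy$. Here $p\lambda>0$ is the income per unit of distance, and $c$ is the driving cost per unit of time. As in \cite[Appendix A]{HL}, we normalize $p\lambda=1$ and $c=0$, so that
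$$u_\xx+u_\yy=D.$$

We label the players so that the \textit{initial minimal distance} $d_0:=\min\{d_\xx(x_0,y_0),d_\yy(x_0,y_0)\}$ equals $d_\xx(x_0,y_0)$. The \textit{escape distance} is $d:=T(v_{max}-v_{min})$. By \eqref{assump},
\begin{equation}\label{bounds}
0<d<\frac D2\qquad\text{and}\qquad 0\le d_0\le\frac D2 .
\end{equation}

\subsection{Mixed strategies and $\varepsilon$-equilibria}
A pair of mixed strategies is a pair $(X,Y)$ of independent random variables with values in $\Gamma$. The \textit{regrets} of the players are
$$
r_\xx:=\sup_{v\in\Gamma}\esp\, u_\xx(v,Y)-\esp\, u_\xx(X,Y),\qquad
r_\yy:=\sup_{v\in\Gamma}\esp\, u_\yy(X,v)-\esp\, u_\yy(X,Y).
$$
A mixed deviation is an average of pure ones, so these are the suprema of the gains from all unilateral deviations. The pair is an \textit{$\varepsilon$-equilibrium} if $r_\xx,r_\yy\le\varepsilon$, and a \textit{Nash equilibrium} if $r_\xx=r_\yy=0$. Without the normalization, the regrets are multiplied by $p\lambda$, and an $\varepsilon$-equilibrium becomes a $p\lambda\varepsilon$-equilibrium.

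\section{Results}\label{Sec:Results}

\subsection{Equilibria of the two player game}
The cases and strategies below are those of \cite[Theorem 1]{HL}. We omit the hypothesis $d<d_\yy(x_0,y_0)$ made there in b) and c), since it follows from \eqref{bounds}.

\begin{thm}\label{theo:main} \textbf{Non-cooperative game.}
Assume \eqref{assump} and $p\lambda=1$.
\begin{enumerate}
\item[a)] For $d_0=0$, the only Nash equilibrium, pure or mixed, is $(v_{max},v_{max})$.

\item[b)] Let $0<d_0<d$ and $0<\varepsilon\le d_0$. Take $q_1,q_2\ge0$ with $q_1+q_2=\frac dD$ and $q_2\le\frac{d-d_0}{D}$, and let
$$
X=\begin{cases}
v_{min} & \text{with prob. } 1-\frac{d-d_0}{D},\\
U & \text{with prob. } \frac{d-d_0}{D},
\end{cases}
\qquad
Y=\begin{cases}
v_{min} & \text{with prob. } q_1,\\
V & \text{with prob. } q_2,\\
v_{max}-\frac{d_0}{T}+\frac{\varepsilon}{T} & \text{with prob. } 1-\frac dD,
\end{cases}
$$
with $U$ uniform on $\big(v_{min}+\frac{d_0}{T},v_{max}\big)$ and $V$ uniform on $\big(v_{max}-\frac{d_0}{T}-q_2\frac DT,\,v_{max}-\frac{d_0}{T}\big)$. Put $\delta:=d-d_0-q_2D$. Then
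$$ r_\xx=\delta-\frac{\delta^2}{2D}\qquad\text{and}\qquad r_\yy=\Big(1-\frac dD\Big)\varepsilon ,$$
so $(X,Y)$ is an $\varepsilon$-equilibrium if and only if $\delta-\frac{\delta^2}{2D}\le\varepsilon$. This holds for every $\varepsilon\in(0,d_0]$ when $q_2=\frac{d-d_0}{D}$. For any other fixed $q_2$, it fails for all small $\varepsilon$.

\item[c)] Let $d_0=d$ and $0<\varepsilon\le d$, and let
$$
X=\begin{cases}
v_{min} & \text{with prob. } 1-\frac{2\varepsilon}{D},\\
v_{max} & \text{with prob. } \frac{2\varepsilon}{D},
\end{cases}
\qquad
Y=\begin{cases}
v_{min} & \text{with prob. } \frac{2d}{D},\\
v_{min}+\frac{\varepsilon}{T} & \text{with prob. } 1-\frac{2d}{D}.
\end{cases}
$$
Then $r_\xx=0$ and $r_\yy=\varepsilon$, so $(X,Y)$ is an $\varepsilon$-equilibrium.

\item[d)] For $d_0>d$, the only Nash equilibrium, pure or mixed, is $(v_{min},v_{min})$.
\end{enumerate}
\end{thm}

\begin{proof}
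See Appendix \ref{app}.
\end{proof}

The upper bounds on $\varepsilon$ only say that the speeds used by $\yy$ lie in $\Gamma$. In \cite{HL}, case b) is asserted for small $\varepsilon$ with no condition on $\delta$. What goes wrong when $\delta>0$ is that $\yy$ drives at $v_{min}$ too often, and $\xx$ profits from barely overtaking her.

For a concrete example, take $D=10$, $T=1$, $\Gamma=[1,4]$, $x_0=0$, $y_0=1$ and $q_2=0$. Bus $\yy$ ends at $2$ with probability $0.3$, and at $4+\varepsilon$ with probability $0.7$. Player $\xx$ then earns $2.4+0.7\varepsilon$ at speed $1$, and $6.4-v+0.7\varepsilon$ at a speed $v\in(2,4]$. The prescribed $X$ yields $2.6+0.7\varepsilon$, while the speed $2.5$ yields $3.9+0.7\varepsilon$. The gain is $1.3$, however small $\varepsilon$ is.

\subsection{Extension}
The pairs in b) and c) cannot literally be the only $\varepsilon$-equilibria, since an $\varepsilon'$-equilibrium with $\varepsilon'<\varepsilon$ is one too. They are, however, unique up to an error of order $\varepsilon$. To state this, we compare mixed strategies by the Wasserstein distance
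$$W(Z,Z'):=\int_{\mathbb R}|\pr(Z\le v)-\pr(Z'\le v)|\,dv .$$
For $0<d_0\le d$, let $(X^*,Y^*)$ be given by the formulas of Theorem \ref{theo:main}.$b$ with $q_2=\frac{d-d_0}{D}$ and $\varepsilon=0$. When $d_0=d$ this is $(v_{min},v_{min})$, the limit of the pairs in c).

\begin{thm}\label{theo:unique} \textbf{Uniqueness in the limit.}
Assume \eqref{assump}, $p\lambda=1$ and $0<d_0\le d$. Every pair of mixed strategies $(X,Y)$ satisfies
$$ W(X,X^*)+W(Y,Y^*)\le\frac{r_\xx+r_\yy}{T}. $$
In particular, the left side is at most $\frac{2\varepsilon}{T}$ for every $\varepsilon$-equilibrium. Moreover, the game has no Nash equilibrium, pure or mixed.
\end{thm}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Concluding remarks}\label{Sec:Conclu}

The driving practices discussed in \cite{Foster,HL} have a simple reading in terms of auctions. The prize is a lap, the bid is the distance covered beyond the minimum, the cap on bids is $d$, and the leading bus has a head start $d_0$. Racing occurs when there is no head start, because the cap is less than half the prize. Hanging back occurs when the head start exceeds the cap. In between, the leader would like to finish just beyond the reach of her pursuer. There is no first such position, and this is where $\varepsilon$ comes from.

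Our correction leaves this qualitative picture from \cite{HL} intact. We have not revisited the cooperative, repeated and noisy games of that paper. With three or more buses, the identity of the bus ahead depends on a driver's own speed, so the term that we discard is no longer beyond her control, and a further idea seems to be needed.

\begin{thebibliography}{10}

\bibitem{BKV96}
M.~R. Baye, D.~Kovenock, and C.~G. de~Vries.
\newblock The all-pay auction with complete information.
\newblock {\em Economic Theory}, 8(2):291--305, 1996.

\bibitem{BKV12}
M.~R. Baye, D.~Kovenock, and C.~G. de~Vries.
\newblock Contests with rank-order spillovers.
\newblock {\em Economic Theory}, 51(2):315--350, 2012.

\bibitem{CG}
Y.-K. Che and I.~L. Gale.
\newblock Caps on political lobbying.
\newblock {\em American Economic Review}, 88(3):643--651, 1998.

\bibitem{Foster}
C.~Foster and J.~Golay.
\newblock Some curious old practices and their relevance to equilibrium in bus competition.
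\newblock {\em Journal of Transport Economics and Policy}, 20(2):191--216, 1986.

\bibitem{HL}
F.~Herrera and S.~I. L\'opez.
\newblock Bus operators in competition: a directed location approach.
\newblock arXiv:2101.01155, 2021.

\bibitem{HR}
A.~L. Hillman and J.~G. Riley.
\newblock Politically contestable rents and transfers.
\newblock {\em Economics and Politics}, 1(1):17--39, 1989.

\bibitem{Hot}
H.~Hotelling.
\newblock Stability in competition.
\newblock {\em The Economic Journal}, 39(153):41--57, 1929.

\bibitem{MV}
H.~Moulin and J.-P. Vial.
\newblock Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon.
\newblock {\em International Journal of Game Theory}, 7:201--221, 1978.

\bibitem{PP}
I.~Pastine and T.~Pastine.
\newblock Politician preferences, law-abiding lobbyists and caps on political contributions.
\newblock {\em Public Choice}, 145:81--101, 2010.

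\bibitem{Salop}
S.~C. Salop.
\newblock Monopolistic competition with outside goods.
\newblock {\em The Bell Journal of Economics}, 10(1):141--156, 1979.

\bibitem{Szech}
N.~Szech.
\newblock Tie-breaks and bid-caps in all-pay auctions.
\newblock {\em Games and Economic Behavior}, 92:138--149, 2015.

\end{thebibliography}

\appendix
\section{Computations}\label{app}

We describe a strategy by the final position it produces, measured from the point $x_0+Tv_{min}$:
$$ a:=T(v_\xx-v_{min})\in[0,d],\qquad b:=d_0+T(v_\yy-v_{min})\in[d_0,d_0+d]. $$
Let $A$ and $B$ be the positions corresponding to $X$ and $Y$. Below, suprema over $a$ and $b$ are taken over these two intervals. For a random variable $Z$, put
$$ h_Z(t):=D\,\pr(Z<t)+\frac D2\,\pr(Z=t)-t. $$

\begin{lem}\label{lem}
We have $\esp\,u_\xx(a,B)=\esp B+h_B(a)$ and $\esp\,u_\yy(A,b)=\esp A+h_A(b)$. Consequently,
$$ r_\xx=\sup_a h_B(a)-\esp\,h_B(A)\qquad\text{and}\qquad r_\yy=\sup_b h_A(b)-\esp\,h_A(B). $$
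\end{lem}

\begin{proof}
By \eqref{bounds}, both positions lie in $[0,D)$. So a player at $t$ whose rival is at $z$ earns
\begin{equation}\label{payoff}
z-t+D\,\mathbf 1_{\{z<t\}}+\frac D2\,\mathbf 1_{\{z=t\}} .
\end{equation}
Now average over $z$. The rival's mean cancels in the regret.
\end{proof}

\textbf{Proof of Theorem \ref{theo:main}}:

\begin{itemize}
\item \textbf{Case a)}\\
By \eqref{payoff}, the position $d$ earns $\frac D2$ against $d$, and $D-(d-z)>\frac D2$ against any $z<d$. Thus it secures $\frac D2$ for either player, and strictly more unless the rival chooses $d$ almost surely. Since the utilities add up to $D$, the pair $(d,d)$ is a Nash equilibrium. For the same reason, both players earn exactly $\frac D2$ in any Nash equilibrium, so both choose $d$ almost surely.

\medskip
\item \textbf{Case b)}\\
Here $A$ has an atom at $0$ and density $\frac1D$ on $(d_0,d)$. Hence
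$$ h_A(b)=D-\max\{b,d\}\qquad\text{for } b\ge d_0 .$$
Since $B=d+\varepsilon$ with probability $1-\frac dD$, and $B\le d$ otherwise, $r_\yy=(1-\frac dD)\varepsilon$.

The rest of the law of $B$ consists of the mass $q_1=\frac{d_0+\delta}{D}$ at $d_0$, and the density $\frac1D$ on $(d_0+\delta,d)$. Hence
$$
h_B(a)=\begin{cases}
-a & \text{if } 0\le a<d_0,\\
\frac12(\delta-d_0) & \text{if } a=d_0,\\
\max\{d_0+\delta-a,\,0\} & \text{if } d_0<a\le d.
\end{cases}
$$
The supremum is $\delta$, approached as $a\downarrow d_0$, and $\esp\,h_B(A)=\frac1D\cdot\frac{\delta^2}{2}$ by the area of a triangle. So $r_\xx=\delta-\frac{\delta^2}{2D}$. As $0\le\delta<D$, this vanishes only for $\delta=0$.

\medskip
\item \textbf{Case c)}\\
Here $A\in\{0,d\}$ with $\pr(A=d)=\frac{2\varepsilon}{D}$, and $B\in\{d,d+\varepsilon\}$ with $\pr(B=d)=\frac{2d}{D}$. Thus $h_B(a)=-a$ for $a<d$ and $h_B(d)=0$, which gives $r_\xx=0$. Likewise, $h_A(b)=D-b$ for $b>d$ and $h_A(d)=D-d-\varepsilon$. The supremum of $h_A$ is $D-d$, and both values of $B$ miss it by $\varepsilon$, so $r_\yy=\varepsilon$.

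\medskip
\item \textbf{Case d)}\\
Now $a\le d<d_0\le b$, so $u_\xx=b-a$ and $u_\yy=D+a-b$. Each utility is strictly decreasing in the player's own speed, and therefore $v_{min}$ is strictly dominant for both. \hfill$\square$
\end{itemize}

\bigskip
\textbf{Proof of Theorem \ref{theo:unique}}:

\medskip
Let $A^*,B^*$ be the positions corresponding to $X^*,Y^*$, and let $F,G,F^*,G^*$ be the distribution functions of $A,B,A^*,B^*$. We have $F^*=G^*=1$ on $[d,\infty)$, and
$$ F^*(t)=1-\frac{d-\max\{t,d_0\}}{D},\qquad G^*(t)=\frac tD\,\mathbf 1_{\{t\ge d_0\}}\qquad\text{for } 0\le t<d. $$
In particular, $\esp A^*=\frac{d^2-d_0^2}{2D}=d-\esp B^*$. Put $\alpha:=\sup_b h_A(b)-(D-d)$ and $\beta:=\sup_a h_B(a)$. By Lemma \ref{lem} and $u_\xx+u_\yy=D$,
\begin{equation}\label{sum}
r_\xx+r_\yy=(\esp A-\esp A^*+\alpha)+(\esp B-\esp B^*+\beta).
\end{equation}

Since $h_Z(s)\to D\,\pr(Z\le t)-t$ as $s\downarrow t$, we have
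$$ DF(t)-t\le D-d+\alpha\quad\text{on } [d_0,d],\qquad DG(t)-t\le\beta\quad\text{on } [0,d). $$
Taking $t=d$ in the first inequality and $t=0$ in the second gives $\alpha,\beta\ge0$. It follows that $F-F^*\le\frac\alpha D$ and $G-G^*\le\frac\beta D$ on $[0,d)$, where for $t<d_0$ we use $F(t)\le F(d_0)$ and $G(t)=0$. Outside $[0,d)$ both differences are at most $0$. As $2d<D$,
$$ T\,W(X,X^*)=\int|F-F^*|=\int(F^*-F)+2\int\max\{F-F^*,0\}\le\esp A-\esp A^*+\alpha. $$
In the same way, $T\,W(Y,Y^*)\le\esp B-\esp B^*+\beta$. Adding the two bounds and using \eqref{sum} proves the inequality.

A Nash equilibrium would therefore have the laws of $(X^*,Y^*)$. But $h_{B^*}$ vanishes on $\{0\}\cup(d_0,d)$, where $A^*$ lies almost surely, while $B^*\le d$ gives $h_{B^*}(d)\ge\frac D2-d>0$. So $r_\xx>0$ for this pair, and no Nash equilibrium exists. \hfill$\square$

\end{document}
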